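\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\renewcommand{\S}{{\sf S}}
\newcommand{\E}{{\sf H}}

\begin{document}

\title{Know-How without Harmony:\\ \vspace{1mm}\Large A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge, coalition strategies, and know-how strategies for finitely many agents in transition systems that never halt. Their completeness proof unravels the canonical model into a tree and builds pairs of maximal consistent sets simultaneously, keeping them ``in harmony''. This article gives a short, self-contained proof of the same theorem that needs neither construction. The main observation is that a coalition's votes can be summarized by one formula, after which the two sets are obtained in succession from the ordinary existence lemma of modal logic.
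\end{abstract}

\section{Introduction}

A clerk $a$ stands before a safe whose code is a natural number unknown to her. She is allowed one attempt. Let $p$ say that the safe is open. Some action of hers opens the safe, so she has a {\em strategy}: $\S_a p$. This is so whatever the code may be, so she {\em knows} that she has one: $\K_a\S_a p$. But any number she might enter is wrong in some situation that she considers possible, so she does not {\em know how} to open the safe: $\neg\E_a p$.

Naumov and Tao~\cite{nt18} gave a sound and complete logical system for the coalition versions $\K_C$, $\S_C$, and $\E_C$ of these modalities. We give a simpler proof of their theorem, with the language, the semantics, and the axioms unchanged. As in their proof, the canonical model behaves like the safe. Each agent requests a formula and makes a guess. A coalition that merely has a strategy must guess correctly to get what it requests, while a coalition with a know-how strategy need not.

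\subsection{Refuting Know-How in Two Steps}

The hard part of the theorem is to refute $\E_C\psi$ in a state described by a maximal consistent set $X$ that contains $\neg\E_C\psi$. For each way in which coalition $C$ might vote, two more sets are needed: a set $Y$ that the coalition considers possible and a set $Z$, containing $\neg\psi$, that can result from the vote at $Y$. A carelessly chosen $Y$ may have no suitable $Z$. For this reason, the sets are built together in~\cite{nt18}, by an infinite recursion that preserves a relation called harmony.

A single formula is enough to choose $Y$ correctly. Consider states in which all guesses of the coalition are wrong. Its members make finitely many requests. The conjunction $\gamma$ of those that are granted satisfies $\E_C\gamma\in X$ and, by introspection, does not depend on the choice of $Y$. From $\E_C\gamma$ and $\neg\E_C\psi$, the axioms yield
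$$
\neg\K_C\S_\varnothing(\gamma\to\psi)\in X.
$$
Both $\K_C$ and $\S_\varnothing$ are normal modalities, so they can be removed one at a time. Removing the first gives a set $Y$ that contains $\neg\S_\varnothing(\gamma\to\psi)$. Removing the second gives a set $Z$ that contains $\gamma$ and $\neg\psi$. The second step alone handles modality $\S_C$, so one description of the outcomes of a vote serves both strategic modalities.

\subsection{Distributed Knowledge without a Tree}

A canonical model must also ensure that two states that look alike to every member of $D$ agree on each formula $\K_D\phi$. We give each member of $D$ one bit and let the parity of these bits determine whether $\K_D\phi$ holds. A coalition that includes $D$ sees all the bits. Any other coalition misses a bit, which can be adjusted without the coalition noticing. Indistinguishability for an agent is then just equality of her bits, and no argument about paths in a tree is needed.

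\subsection{Literature Review}

The logic of coalition power and its Cooperation axiom are due to Pauly~\cite{p02}. {\AA}gotnes and Alechina~\cite{aa12} added group knowledge to it. Fervari, Herzig, Li, and Wang~\cite{fhlw17} axiomatized multi-step know-how of a single agent. Naumov and Tao went on to study know-how under perfect recall~\cite{nt18recall} and second-order know-how~\cite{nt18second}. Liu and Wang~\cite{lw25} axiomatized multi-step distributed know-how, again by unravelling. These works concern other logical systems. The only earlier proof that we know for the present system is the one in~\cite{nt18}.

From~\cite{nt18} we take the idea of a vote as a request together with a guess, the two conditions under which a request is granted, and the idea of defeating a strategy in a state that nobody has guessed. There the agents guess the entire state; here they guess a number. The derivations in Section~\ref{examples section} are routine, and versions of them appear in~\cite{nt18,nt18recall}. Lemma~\ref{box} is the textbook existence lemma~\cite{brv01}.

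W\'ang and {\AA}gotnes~\cite{wa20} simplified completeness proofs for distributed knowledge by building a treelike model directly. Our parity condition belongs to a different tradition. It is the folklore method of sharing a secret bit, and it is a variant of the copying constructions for intersection modalities associated with Vakarelov and with Gargov and Passy~\cite{gp90}. Balbiani and van Ditmarsch~\cite{bd24} use a construction of this kind, based on symmetric differences, for distributed knowledge. These attributions of the copying method are from memory, and we use no result from the two papers.

The contribution of this article is the reduction of both strategic modalities to formula $\S_\varnothing(\gamma\to\psi)$, and the proof that results from combining it with the parity condition. Counting the formal derivations on which it relies, the completeness proof in the arXiv text of~\cite{nt18} has twenty-two lemmas and eleven internal claims. The one below has nine short lemmas. Beyond propositional reasoning, it assumes only Lindenbaum's lemma.

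\subsection{Outline}

Sections~\ref{syntax section} and~\ref{axioms section} recall the logical system. Section~\ref{examples section} contains the two derivations that we need. Section~\ref{soundness section} verifies soundness, Section~\ref{completeness section} proves completeness, and Section~\ref{conclusion section} concludes.

\section{Syntax and Semantics}\label{syntax section}

The definitions in this section and the next are those of~\cite{nt18}. Fix a finite set $\mathcal A$ of agents and a nonempty set of propositional variables. The latter is assumed to be countable in~\cite{nt18}, but we do not need this. Subsets of $\mathcal A$, including the empty one, are called {\em coalitions}.

\begin{definition}
Language $\Phi$ is generated by the grammar
$$
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\K_C\phi\;|\;\S_C\phi\;|\;\E_C\phi,
$$
where $p$ ranges over propositional variables and $C$ over coalitions.
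\end{definition}

Conjunction, $\top$, and $\bot$ are the usual abbreviations. For each finite set $G\subseteq\Phi$ we fix a conjunction $\bigwedge G$ of its elements, with $\bigwedge\varnothing=\top$.

\begin{definition}\label{system}
An epistemic transition system $(W,\{\sim_a\}_{a\in\mathcal A},V,M,\pi)$ consists of
\begin{enumerate}
\item a set $W$ of states, with an equivalence relation $\sim_a$ for each agent $a$,
\item a nonempty set $V$ of votes,
\item a mechanism $M\subseteq W\times V^{\mathcal A}\times W$ that never halts: for all $w\in W$ and $\mathbf t\in V^{\mathcal A}$, some $u\in W$ satisfies $(w,\mathbf t,u)\in M$,
\item a set $\pi(p)\subseteq W$ for each propositional variable $p$.
\end{enumerate}
\end{definition}

We write $w\sim_C w'$ if $w\sim_a w'$ for all $a\in C$. In particular, $\sim_\varnothing$ relates any two states. A {\em profile} of coalition $C$ is a function $\mathbf s\in V^C$. State $u$ is an {\em outcome} of $\mathbf s$ at $w$ if $(w,\mathbf t,u)\in M$ for some $\mathbf t\in V^{\mathcal A}$ that extends $\mathbf s$.

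\begin{definition}\label{sat}
Satisfaction is defined by the classical clauses for $\neg$ and $\to$ and by the following:
\begin{enumerate}
\item $w\Vdash p$ if $w\in\pi(p)$,
\item $w\Vdash\K_C\phi$ if $w'\Vdash\phi$ whenever $w\sim_C w'$,
\item $w\Vdash\S_C\phi$ if, for some $\mathbf s\in V^C$, all outcomes of $\mathbf s$ at $w$ satisfy $\phi$,
\item $w\Vdash\E_C\phi$ if, for some $\mathbf s\in V^C$, all outcomes of $\mathbf s$ at all states $w'$ with $w\sim_C w'$ satisfy $\phi$.
\end{enumerate}
\end{definition}

In the last two clauses, we say that $\mathbf s$ {\em witnesses} the formula at $w$. A formula is {\em valid} if it is satisfied in all states of all epistemic transition systems.

\section{Axioms}\label{axioms section}

The axioms are the propositional tautologies in language $\Phi$ and the following formulae:
\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
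\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Monotonicity: $\K_C\phi\to\K_D\phi$ for $C\subseteq D$,
\item Cooperation: $\S_C(\phi\to\psi)\to(\S_D\phi\to\S_{C\cup D}\psi)$ for disjoint $C,D$,
\item Strategic Negative Introspection: $\neg\E_C\phi\to\K_C\neg\E_C\phi$,
\item Epistemic Cooperation: $\E_C(\phi\to\psi)\to(\E_D\phi\to\E_{C\cup D}\psi)$ for disjoint $C,D$,
\item Strategic Truth: $\E_C\phi\to\S_C\phi$,
\item Epistemic Determinicity: $\E_C(\phi\to\psi)\to(\K_C\S_\varnothing\phi\to\E_C\psi)$,
\item Empty Coalition: $\K_\varnothing\phi\to\E_\varnothing\phi$,
\item Nontermination: $\neg\S_C\bot$.
\end{enumerate}
The rules are Modus Ponens, Necessitation (from $\phi$ infer $\K_C\phi$), and Strategic Necessitation (from $\phi$ infer $\E_C\phi$). Notation $\vdash\phi$ means that $\phi$ is a theorem of this system. Notation $X\vdash\phi$ means that $\phi$ follows from theorems and members of $X$ by Modus Ponens alone, so the deduction theorem holds. Set $X$ is {\em consistent} if $X\nvdash\bot$.

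\section{Derivation Examples}\label{examples section}

The first lemma moves a derivation under a modality.

\begin{lemma}\label{lift}
Let $\phi_1,\dots,\phi_n\vdash\psi$, where $n\ge0$, and let $D_1,\dots,D_n$ be pairwise disjoint, possibly empty, subsets of a coalition $C$. Then
\begin{enumerate}
\item $\K_C\phi_1,\dots,\K_C\phi_n\vdash\K_C\psi$,
\item $\S_{D_1}\phi_1,\dots,\S_{D_n}\phi_n\vdash\S_C\psi$,
\item $\E_{D_1}\phi_1,\dots,\E_{D_n}\phi_n\vdash\E_C\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Formula $\theta=\phi_1\to(\dots\to(\phi_n\to\psi)\dots)$ is a theorem. Let $D_0=C\setminus(D_1\cup\dots\cup D_n)$. The two necessitation rules and Strategic Truth give $\vdash\K_C\theta$, $\vdash\S_{D_0}\theta$, and $\vdash\E_{D_0}\theta$. Now apply Distributivity, Cooperation, and Epistemic Cooperation, respectively, $n$ times.
\end{proof}

The second lemma says that a coalition knows what its subcoalitions know and what they know how to do.

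\begin{lemma}\label{introspection}
If $D\subseteq C$ and $\theta$ is $\K_D\phi$ or $\E_D\phi$, then $\vdash\neg\theta\to\K_C\neg\theta$ and $\vdash\theta\to\K_C\theta$.
\end{lemma}
\begin{proof}
By Monotonicity, we may assume $C=D$. Then the first formula is an axiom. Its contrapositive and Lemma~\ref{lift} give $\K_D\neg\K_D\neg\theta\vdash\K_D\theta$. Also, $\theta\vdash\neg\K_D\neg\theta$ by Truth, and so $\theta\vdash\K_D\neg\K_D\neg\theta$ by Negative Introspection. Hence $\theta\vdash\K_D\theta$.
\end{proof}

\section{Soundness}\label{soundness section}

Soundness is a direct verification, as in~\cite{nt18}. We include it so that both halves of the theorem are proved here.

\begin{lemma}\label{valid axioms}
All axioms are valid.
\end{lemma}
\begin{proof}
Tautologies are valid because the connectives are classical. Axioms 1--4 are valid because $\sim_C$ is an equivalence relation that can only shrink as $C$ grows.

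For the two cooperation axioms, take the union of the witnessing profiles of the disjoint coalitions $C$ and $D$. At any state, an outcome of the union is an outcome of both profiles. Moreover, $w\sim_{C\cup D}w'$ implies $w\sim_C w'$ and $w\sim_D w'$. Thus the union witnesses the conclusion.

Strategic Negative Introspection is valid because the truth of $\E_C\phi$ at $w$ depends only on the $\sim_C$-class of $w$. Strategic Truth is valid because $w\sim_C w$.

If $w\Vdash\K_C\S_\varnothing\phi$, then all outcomes of all profiles at all states $w'\sim_C w$ satisfy $\phi$. Hence a witness of $\E_C(\phi\to\psi)$ at $w$ also witnesses $\E_C\psi$, which gives Epistemic Determinicity.

If $w\Vdash\K_\varnothing\phi$, then every state satisfies $\phi$, which gives Empty Coalition. Finally, every profile has an outcome at every state, because $V$ is nonempty and the mechanism never halts. This gives Nontermination.
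\end{proof}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}
\begin{proof}
By Lemma~\ref{valid axioms}, it suffices to check that the rules preserve validity. For Modus Ponens and Necessitation this is immediate. If $\phi$ is valid, then any element of the nonempty set $V^C$ witnesses $\E_C\phi$ at any state.
\end{proof}

\section{Completeness}\label{completeness section}

We prove completeness in its strong form. The statement in~\cite{nt18} is the case $\Gamma=\varnothing$.

\begin{theorem}\label{completeness}
Let $\Gamma\subseteq\Phi$. If, in every epistemic transition system, each state that satisfies all formulae in $\Gamma$ also satisfies $\phi$, then $\Gamma\vdash\phi$.
\end{theorem}

\subsection{Consistent Sets of Formulae}

From now on, letters $X$, $Y$, and $Z$ denote maximal consistent sets. By Lindenbaum's lemma, every consistent set is contained in such a set. Two sets {\em agree} on a formula if it belongs to both or to neither. For a modality $\Box$, let $\Box^{-1}X=\{\phi\mid\Box\phi\in X\}$.

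\begin{lemma}\label{box}
Let $\Box$ be $\K_C$ or $\S_\varnothing$. Then $\Box\psi\in X$ iff $\psi\in Y$ for every $Y\supseteq\Box^{-1}X$.
\end{lemma}
\begin{proof}
The direction from left to right is immediate. If $\psi$ belongs to every such $Y$, then $\Box^{-1}X\cup\{\neg\psi\}$ is inconsistent by Lindenbaum's lemma. Thus $\phi_1,\dots,\phi_n\vdash\psi$ for some $\Box\phi_1,\dots,\Box\phi_n\in X$. Lemma~\ref{lift}, with all coalitions empty in the case of $\S_\varnothing$, gives $\Box\psi\in X$.
\end{proof}

\begin{lemma}\label{agree}
If $\K_C^{-1}X\subseteq Y$ and $D\subseteq C$, then $X$ and $Y$ agree on all formulae $\K_D\phi$ and $\E_D\phi$.
\end{lemma}
\begin{proof}
Let $\theta$ be such a formula. By Lemma~\ref{introspection}, whichever of $\theta$ and $\neg\theta$ belongs to $X$ also belongs to $\K_C^{-1}X$, and hence to $Y$.
\end{proof}

\subsection{Canonical Epistemic Transition System}

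Fix a maximal consistent set $X_0$. A state has three components. Its {\em head} is the set of formulae that are meant to be true in it. Its {\em labels}, one for each agent, are what the agents see. Its {\em key} is seen by nobody and plays the role of the code of the safe.

\begin{definition}\label{states}
Set $W$ consists of all triples $w=(X,L,k)$, with a maximal consistent head $hd(w)=X$, a family $L$ of labels $L_a\subseteq\Phi$ for $a\in\mathcal A$, and a key $k\in\mathbb N$, such that for every formula of the form $\K_D\phi$,
\begin{equation}\label{parity}
X\mbox{ and }X_0\mbox{ agree on }\K_D\phi
\quad\mbox{iff}\quad
|\{a\in D\mid \K_D\phi\in L_a\}|\mbox{ is even}.
\end{equation}
Let $(X,L,k)\sim_a(X',L',k')$ if $L_a=L'_a$. Let $\pi(p)=\{w\in W\mid p\in hd(w)\}$.
\end{definition}

\begin{lemma}\label{neighbours}
Let $w=(X,L,k)$ be a state and $m\in\mathbb N$. There is a state $w'\sim_C w$ with head $Y$ and key $m$ iff $\K_C^{-1}X\subseteq Y$.
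\end{lemma}
\begin{proof}
$(\Rightarrow)$ Members of $C$ have the same labels in $w$ and $w'$. By~(\ref{parity}), sets $X$ and $Y$ therefore agree on each formula $\K_C\phi$. So $\K_C\phi\in X$ implies $\K_C\phi\in Y$, and then $\phi\in Y$ by Truth.

$(\Leftarrow)$ By Lemma~\ref{agree}, triple $(Y,L,m)$ satisfies~(\ref{parity}) whenever $D\subseteq C$. For each formula $\K_D\phi$ for which it violates~(\ref{parity}), we can thus choose one agent $a\in D\setminus C$ and reverse the membership of $\K_D\phi$ in $L_a$. This repairs~(\ref{parity}) for that formula and affects no other formula. Making all these changes at once gives a state $w'$ in which the labels of the members of $C$ are the same as in $w$.
\end{proof}

Next we define the votes and the mechanism. Let $V=\Phi\times\mathbb N$. An agent who votes $(\phi,m)$ {\em requests} $\phi$ and {\em guesses} $m$.

\begin{definition}\label{granted}
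For a state $w=(X,L,k)$ and a profile $\mathbf s\in V^C$, the set $G(w,\mathbf s)$ of granted requests consists of all $\phi$ for which there is a nonempty $D\subseteq C$ such that all members of $D$ request $\phi$ and
\begin{enumerate}
\item[(i)] $\E_D\phi\in X$, or
\item[(ii)] $\S_D\phi\in X$ and all members of $D$ guess $k$.
\end{enumerate}
This set has at most $|C|$ elements. Let $\gamma(w,\mathbf s)=\bigwedge G(w,\mathbf s)$.
\end{definition}

The next state must contain everything that is unavoidable and everything that is granted.

\begin{definition}\label{mechanism}
For $w,u\in W$ and $\mathbf t\in V^{\mathcal A}$, let $(w,\mathbf t,u)\in M$ if
$$\S_\varnothing^{-1}hd(w)\cup G(w,\mathbf t)\subseteq hd(u).$$
\end{definition}

In the next two lemmas, $w$ is a state with head $X$, $\mathbf s$ is a profile of a coalition $C$, and $\gamma=\gamma(w,\mathbf s)$. The first lemma expresses the success of $\mathbf s$ by a formula. The second derives the strategic modalities from that formula.

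\begin{lemma}\label{outcomes}
The heads of the outcomes of $\mathbf s$ at $w$ are exactly the sets $Z\supseteq\S_\varnothing^{-1}X\cup G(w,\mathbf s)$. Consequently, $\psi$ belongs to all these heads iff $\S_\varnothing(\gamma\to\psi)\in X$.
\end{lemma}
\begin{proof}
If $\mathbf t$ extends $\mathbf s$, then $G(w,\mathbf s)\subseteq G(w,\mathbf t)$. Hence the head of any outcome is such a set $Z$.

Conversely, consider any such $Z$. Empty Coalition and Strategic Truth give $\K_\varnothing^{-1}X\subseteq\S_\varnothing^{-1}X\subseteq Z$. By Lemma~\ref{neighbours}, some state $u$ has head $Z$. Extend $\mathbf s$ to $\mathbf t\in V^{\mathcal A}$ by letting all agents outside $C$ vote $(\top,0)$. Only members of $C$ request formulae other than $\top$, so $G(w,\mathbf t)\subseteq G(w,\mathbf s)\cup\{\top\}\subseteq Z$. Thus $(w,\mathbf t,u)\in M$.

Finally, $\psi$ belongs to all these sets iff $\gamma\to\psi$ belongs to every $Z\supseteq\S_\varnothing^{-1}X$. By Lemma~\ref{box}, this is equivalent to $\S_\varnothing(\gamma\to\psi)\in X$.
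\end{proof}

\begin{lemma}\label{power}
\begin{enumerate}
\item If $\S_\varnothing(\gamma\to\psi)\in X$, then $\S_C\psi\in X$.
\item If $\K_C\S_\varnothing(\gamma\to\psi)\in X$ and no member of $C$ guesses the key of $w$, then $\E_C\psi\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
List $G(w,\mathbf s)$ without repetition as $\phi_1,\dots,\phi_n$, and choose corresponding sets $D_1,\dots,D_n\subseteq C$ as in Definition~\ref{granted}. They are pairwise disjoint because each agent requests only one formula. Note that
$$\phi_1,\dots,\phi_n\vdash(\gamma\to\psi)\to\psi.$$

1. Each $\S_{D_i}\phi_i$ is in $X$, either by (ii) or by (i) and Strategic Truth. Hence $\S_C((\gamma\to\psi)\to\psi)\in X$ by Lemma~\ref{lift}. Cooperation, applied to $C$ and $\varnothing$, gives $\S_C\psi\in X$.

2. Sets $D_i$ are nonempty and all guesses are wrong, so (ii) cannot hold. Thus each $\E_{D_i}\phi_i$ is in $X$. Hence $\E_C((\gamma\to\psi)\to\psi)\in X$ by Lemma~\ref{lift}. Epistemic Determinicity gives $\E_C\psi\in X$.
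\end{proof}

\begin{lemma}\label{is system}
The canonical mechanism never halts, so $(W,\{\sim_a\}_{a\in\mathcal A},V,M,\pi)$ satisfies Definition~\ref{system}.
\end{lemma}
\begin{proof}
Suppose that $\mathbf t\in V^{\mathcal A}$ has no outcome at $w$. Then $\bot$ vacuously belongs to the heads of all outcomes. Lemmas~\ref{outcomes} and~\ref{power} give $\S_{\mathcal A}\bot\in hd(w)$, contrary to Nontermination. The other requirements are immediate.
\end{proof}

\begin{lemma}\label{truth}
For all $\phi\in\Phi$ and $w\in W$, we have $w\Vdash\phi$ iff $\phi\in hd(w)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all states at once. The case of a variable is the definition of $\pi$, and the Boolean cases hold because heads are maximal consistent sets. Let $w=(X,L,k)$ and assume the lemma for $\psi$.

\smallskip\noindent{\em Case $\K_C\psi$.} By Lemma~\ref{neighbours}, the heads of the states $w'\sim_C w$ are exactly the sets $Y\supseteq\K_C^{-1}X$. Apply the induction hypothesis and Lemma~\ref{box}.

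\smallskip\noindent{\em Case $\S_C\psi$.} $(\Rightarrow)$ Let $\mathbf s$ witness $\S_C\psi$ at $w$. The induction hypothesis and Lemma~\ref{outcomes} give $\S_\varnothing(\gamma(w,\mathbf s)\to\psi)\in X$. So $\S_C\psi\in X$ by Lemma~\ref{power}.

$(\Leftarrow)$ Suppose that $\S_C\psi\in X$, and let $\mathbf s$ assign vote $(\psi,k)$ to all members of $C$. Then $\psi\in G(w,\mathbf s)$ if $C\ne\varnothing$, and $\psi\in\S_\varnothing^{-1}X$ if $C=\varnothing$. By Lemma~\ref{outcomes} and the induction hypothesis, all outcomes of $\mathbf s$ at $w$ satisfy $\psi$.

\smallskip\noindent{\em Case $\E_C\psi$.} $(\Rightarrow)$ Let $\mathbf s$ witness $\E_C\psi$ at $w$. Changing the key of $w$ gives a state with the same head and the same $\sim_C$-class. Since $C$ is finite, we may therefore assume that no member of $C$ guesses $k$. Let $\gamma=\gamma(w,\mathbf s)$.

Consider any $Y\supseteq\K_C^{-1}X$. By Lemma~\ref{neighbours}, there is a state $w'\sim_C w$ with head $Y$ and key $k$. At both $w$ and $w'$, requests in $\mathbf s$ can be granted only by clause (i) of Definition~\ref{granted}. By Lemma~\ref{agree}, that clause grants the same requests at both states. Thus $\gamma(w',\mathbf s)=\gamma$. All outcomes of $\mathbf s$ at $w'$ satisfy $\psi$, so $\S_\varnothing(\gamma\to\psi)\in Y$ by the induction hypothesis and Lemma~\ref{outcomes}.

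Since $Y$ was arbitrary, $\K_C\S_\varnothing(\gamma\to\psi)\in X$ by Lemma~\ref{box}. So $\E_C\psi\in X$ by Lemma~\ref{power}.

$(\Leftarrow)$ Suppose that $\E_C\psi\in X$, and let $\mathbf s$ assign vote $(\psi,0)$ to all members of $C$. Consider any $w'\sim_C w$. Lemmas~\ref{neighbours} and~\ref{agree} give $\E_C\psi\in hd(w')$. Then $\psi\in G(w',\mathbf s)$ if $C\neq\varnothing$, and $\psi\in\S_\varnothing^{-1}hd(w')$ by Strategic Truth if $C=\varnothing$. By Lemma~\ref{outcomes} and the induction hypothesis, all outcomes of $\mathbf s$ at $w'$ satisfy $\psi$.
\end{proof}

\subsection{Completeness: the Final Step}

Suppose that $\Gamma\nvdash\phi$. Extend $\Gamma\cup\{\neg\phi\}$ to a maximal consistent set $X_0$ and build the canonical system for $X_0$. It is an epistemic transition system by Lemma~\ref{is system}. The triple with head $X_0$, all labels empty, and key $0$ satisfies~(\ref{parity}), so it is a state. By Lemma~\ref{truth}, this state satisfies every formula in $\Gamma$ and does not satisfy $\phi$. This proves Theorem~\ref{completeness}.

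\section{Conclusion}\label{conclusion section}

We have proved the theorem of Naumov and Tao without harmony and without unravelling. In the canonical system, a profile guarantees $\psi$ exactly when $\S_\varnothing(\gamma\to\psi)$ holds, where $\gamma$ is the conjunction of its granted requests. Cooperation turns this formula into $\S_C\psi$. When all guesses are wrong, Epistemic Determinicity turns knowledge of the same formula into $\E_C\psi$. It remains to be seen whether a similar summary of a profile shortens the completeness proof for second-order know-how~\cite{nt18second}.

\end{document}
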